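# THE EXACT PRICE OF LATENCY FOR LEARNING A NEURON FROM DISTRIBUTED GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When training data must stay on different continents, latency limits how often information can travel between them. We determine exactly how much accuracy this costs in a standard high-dimensional model. A fixed number of servers learn one neuron with a Gaussian weight vector in $\mathbb R^d$. Each holds $\Theta(d)$ samples with Gaussian features, a Lipschitz activation and Gaussian label noise. For every latency matrix and every fixed deadline, a scalar delay recursion lower bounds the limiting error of **every protocol whose messages disclose $o(d^2)$ nats about the data**. Local computation and bandwidth are otherwise unlimited. For linear regression, an explicit delayed update attains the bound. For general activations, it is attained with unrestricted local computation, given a shared initialization of any positive strength outside a countable set. As a consequence, for some activations the pooled data determine the weights almost perfectly, while no such protocol improves appreciably on the initialization in any bounded number of trips.

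## 1 INTRODUCTION

Training across continents differs from training in a cluster in three ways. Latency is large and is fixed by geography. Bandwidth can be purchased. The data often may not leave the region where they were collected.

Zhu et al. (2019) studied this setting in *Distributed Training Across the World*. Their delayed and temporally sparse update (DTS) keeps taking local steps while messages travel, and corrects the model when they arrive. Each of its two components retains the convergence rate of synchronous SGD when its staleness is small enough. This leaves a more basic question: **given the latencies and a deadline, what is the best accuracy that can be reached without moving the data?**

A convergence rate cannot answer this, because a loss of accuracy is usually a constant factor. A lower bound for gradient methods cannot answer it either. A server that is waiting for a message has time to compute and send much more than a gradient.

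In this work, we answer the question for a single neuron with Gaussian features, as the dimension $d$ grows and server $i$ holds about $\alpha_i d$ samples. The answer is simplest for linear regression from scratch. Let $\sigma_i^2$ be the label noise at server $i$, and let $\tau_{ij}$ be the latency from $i$ to $j$. Among protocols that disclose $o(d^2)$ nats about the data, the best limiting error $u_j(t)$ of server $j$ at time $t$ solves

$$\frac1{u_j(t)}=1+\sum_{i:\ \tau_{ij}\le t}\frac{\alpha_i}{\sigma_i^2+u_i(t-\tau_{ij})}.\tag{1}$$

Thus latency acts as extra label noise. The amount is the error that the sender had when its message left. The data consist of $\Theta(d^2)$ numbers, so the restriction on disclosure allows any vanishing amount of information per number.

Our contributions, all in the Gaussian model of Sec. 3 with a fixed network and deadline, are the following.

- We prove a lower bound for every Lipschitz activation, every latency matrix and every protocol with disclosure $o(d^2)$. It makes no oracle, linear-span or convexity assumption.
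- We match it, including the constant, using messages that each contain one vector. This holds always for linear regression. For other activations it holds for all but countably many positive initialization strengths. In these cases, every budget between $\omega(d)$ and $o(d^2)$ bits gives the same optimal error.
- For linear regression on identical servers, we compute the exact factor gained per trip. For a periodic activation, we show that no bounded number of trips approaches the accuracy of pooled data.

## 2 RELATED WORK

**Training under latency.** DTS (Zhu et al., 2019) and delayed gradient averaging (Zhu et al., 2021) overlap communication with local steps. Woodworth et al. (2021) and Tyurin & Richtárik (2024) find worst-case complexities up to logarithmic factors, for intermittent communication and for general latency networks respectively. In both, algorithms see the data only through stochastic gradients. Dobriban & Sheng (2020) compute exact high-dimensional errors for one-shot weighted averages of ridge estimators.

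**Lower bounds for arbitrary protocols.** Zhang et al. (2013) and Braverman et al. (2016) bound the number of bits needed for distributed estimation. Arjevani & Shamir (2015) show that one round with fewer than $d^2/128$ bits can be useless for quadratic objectives, and ask for multi-round bounds without structural assumptions. Dagan & Feldman (2020) prove one-round lower bounds under privacy or communication constraints. These results give orders of magnitude. We know of no published result that identifies the optimal estimation error itself as a function of the latencies.

**Message passing.** Our optimal update is a delayed form of expectation propagation (Minka, 2001; Opper & Winther, 2005), whose use on partitioned data is well established (Vehtari et al., 2020). Rangan et al. (2019) derive a scalar recursion for a closely related iteration. Our main contribution is the converse. Celentano et al. (2020) prove that message passing is optimal among first-order methods, and Montanari & Wein (2022) prove this among constant-degree polynomials for rank-one estimation. Here the competing algorithms have no computational restriction.

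**Proof techniques.** We use the single-server formula of Barbier et al. (2019), and the Gaussian side-channel perturbation that is standard in that literature. Lemma A.4 adapts the conditioning method of Bolthausen (2014) and Bayati & Montanari (2011). Lemma A.5 is a network version of the comparison between internal and external information (Barak et al., 2010). Posterior replicas have also been used to bound the information in a finite message, for memory lower bounds in noiseless regression (OpenAI, 2026).

## 3 APPROACH

We first describe the model and the competing protocols, then the optimal update and the main theorem. All limits are taken as $d\to\infty$, and all model parameters are known to the servers.

**Assumption 1** (Data). *The target is $\theta\sim N(0,I_d)$. Server $j\in\{1,\dots,J\}$ holds a dataset $D_j$ of $n_j$ pairs*

$$x\sim N(0,I_d/d),\qquad y=\varphi_j(\langle x,\theta\rangle)+\sigma_j\xi,\qquad \xi\sim N(0,1).$$

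*Here $\varphi_j$ is Lipschitz, $\sigma_j>0$, and $n_j/d\to\alpha_j\in(0,\infty)$. All servers also see an initialization $Z_0=\gamma\theta+\sqrt\gamma\,g$, with $g\sim N(0,I_d)$ and strength $\gamma\ge0$. The variables $\theta$, $g$ and all the $x$ and $\xi$ are independent.*

The case $\gamma=0$ is training from scratch.

**Assumption 2** (Network). *The latencies $\tau_{ij}$ are positive integers for $i\ne j$, with $\tau_{jj}=0$, and they satisfy the triangle inequality. The number $J\ge2$, the latencies, the deadline $T$ and the parameters $\varphi_j,\sigma_j,\gamma$ do not depend on $d$.*

### 3.1 PROTOCOLS THAT DO NOT MOVE THE DATA

At each time $t=0,\dots,T$, server $j$ receives the message $M_i(t-\tau_{ij})$ from each $i\ne j$ with $\tau_{ij}\le t$. It then broadcasts a message $M_j(t)$ and outputs a model $w_j(t)$. Both may be arbitrary measurable functions of $D_j$, $Z_0$, the messages received so far, a private random seed and a shared random seed. Continuous streaming is covered by bundling everything sent during $[t,t+1)$ into $M_j(t)$.

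The **error** of a model $w$ is $\mathbb E\|w-\theta\|^2/d$. For linear regression this is its excess test loss. With $D=(D_1,\dots,D_J)$, the **disclosure** of a protocol is

$$B=I(D;\ \text{all messages}\mid Z_0,\ \text{shared seed}).$$

We consider protocols with $B=o(d^2)$. They include:

- every protocol whose transcript fits in $o(d^2)$ bits, such as DTS with $o(d)$ synchronizations at fixed precision;
- every protocol, of any bandwidth, whose transcript is $\varepsilon$-differentially private in each record with $\varepsilon=o(d)$, since group privacy gives $B\le\varepsilon\sum_jn_j$.

Disclosure is information-theoretic, so computationally secure encryption does not reduce it.

### 3.2 DELAYED POSTERIOR UPDATE

We use the following notation.

- $\Lambda_j(u)=I\big(a';\ \varphi_j(\sqrt{1-u}\,a+\sqrt u\,a')+\sigma_j\xi\ \big|\ a\big)$, where $a,a',\xi$ are independent standard normal scalars.
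- $v_j(p)$, for $p\ge1$: the smallest minimizer over $u\in(0,1]$ of
$$2\alpha_j\Lambda_j(u)+pu-\log u.\tag{2}$$
- $\ell_j(w)=\sum_{(x,y)\in D_j}(y-\varphi_j(\langle x,w\rangle))^2/(2\sigma_j^2)$: the local loss.
- $m_j(h,p)$: the mean of the density proportional to $\exp(-\ell_j(w)+\langle h,w\rangle-p\|w\|^2/2)$.

The number $v_j(p)$ describes the error of server $j$ when its knowledge from outside is an isotropic Gaussian of precision $p$ (Lemma A.1). Set $q_j(t)=0$ for $t<0$, and for $t\ge0$ define

$$p_j(t)=1+\gamma+\sum_{i\ne j}q_i(t-\tau_{ij}),\qquad u_j(t)=v_j(p_j(t)),\qquad q_j(t)=\frac1{u_j(t)}-p_j(t).\tag{3}$$

So $p_j$ is the precision that server $j$ has received, and $q_j$ is the precision that it adds.

---

**Delayed Posterior Update**

Set $Y_j(t)=0$ for $t<0$. At time $t$, server $j$:

1. sums the stale messages, $\hat h=Z_0+\sum_{i\ne j}Y_i(t-\tau_{ij})$;
2. computes the model $w_j(t)=m_j(\hat h,p_j(t))$;
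3. broadcasts $Y_j(t)$, a quantization of $w_j(t)/u_j(t)-\hat h$.

---

For linear regression, step 2 is a ridge regression, and the unquantized message is $q_j(t)w_j(t)-\nabla\ell_j(w_j(t))$. The model therefore solves

$$(1+\gamma)w-Z_0+\underbrace{\nabla\ell_j(w)}_{\text{fresh gradient}}+\sum_{i\ne j:\ \tau_{ij}\le t}\Big[\underbrace{\nabla\ell_i(w_i)}_{\text{stale gradient}}+\underbrace{q_i\,(w-w_i)}_{\text{compensation}}\Big]=0,$$

where $w_i$ and $q_i$ are taken at time $t-\tau_{ij}$. Linear compensation of stale gradients is familiar (Zheng et al., 2017), and Eq. 3 supplies optimal coefficients for it. For nonlinear activations we replace step 2 by a noise-stabilized version (Lemma A.7), which need not be computationally efficient.

### 3.3 OPTIMALITY

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $u_j(t)$ be given by Eq. 3.*

*(a) Every sequence of protocols with $B=o(d^2)$ satisfies, at every server $j$,*

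$$\liminf_{d\to\infty}\frac1d\,\mathbb E\|w_j(T)-\theta\|^2\ \ge\ u_j(T).$$

*(b) Let $b_d\to\infty$ arbitrarily slowly. The limiting error $u_j(T)$ is attained with $b_d\,d$ bits per message in both of the following cases.*

- *Every $\varphi_i$ is the identity and $\gamma\ge0$. Here the algorithm above attains it.*
- *The activations are arbitrary, and $\gamma>0$ is a continuity point of the monotone function $\gamma\mapsto u_j(T)$. This excludes at most countably many values.*

The proof is in Appendix A. Its main idea is as follows. A server's posterior has a mean, described by $d$ numbers, and a shape, whose orientation takes order $d^2$ numbers to describe. With less information than that, the orientation still looks random to everyone else. The uncertainty around the mean then looks like isotropic Gaussian noise, so nothing beyond the mean is worth sending. The proof shows that this remains true under interaction.

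## 4 CONSEQUENCES FOR TRAINING ACROSS THE WORLD

### 4.1 LINEAR REGRESSION

**Corollary 2.** *If every $\varphi_i$ is the identity, then $u_j(t)$ is the positive solution of Eq. 1 with the leading $1$ replaced by $1+\gamma$.*

*Suppose also that $\alpha_i=\alpha$, $\sigma_i=\sigma$, and $\tau_{ij}=\tau$ for $i\ne j$. Then the optimal error depends only on the number of trips $r=\lfloor t/\tau\rfloor$. Call it $u_r$, and let $u_\infty$ be the optimal error on pooled data. We have $u_r>u_\infty$ for all $r$, and*

$$\lim_{r\to\infty}\frac{u_{r+1}-u_\infty}{u_r-u_\infty}=\frac{(J-1)\beta}{1-\beta}\in(0,1),\qquad \beta=\frac{\alpha u_\infty^2}{(\sigma^2+u_\infty)^2}.$$

In this case temporal sparsity costs nothing: one message per latency period is already optimal. Latency itself always has a cost, as Tab. 1 illustrates.

| Trips $r$ | 0 | 1 | 2 | 3 | 4 | 5 | Pooled data |
|---|---|---|---|---|---|---|---|
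| Optimal error | 0.510 | 0.137 | 0.052 | 0.025 | 0.016 | 0.012 | 0.010 |

Table 1: Eq. 1 evaluated for four servers with $\alpha=1/2$, $\sigma^2=0.01$ and $\gamma=0$. A protocol that ships the data reaches the last column in one trip.

### 4.2 A GAP THAT NO BOUNDED NUMBER OF TRIPS CLOSES

**Corollary 3.** *For every $\gamma>0$ and $\varepsilon\in(0,1)$ there are $\omega$ and $J$ with the following property. Let all $J$ servers have $\varphi_j(z)=\cos(\omega z)$ and $\alpha_j=\sigma_j=1$. Then the optimal limiting error on pooled data is at most $\varepsilon$. However, for all fixed latencies and every fixed $T$, each protocol with $B=o(d^2)$ has limiting error at least $1/(1+\gamma)-\varepsilon$.*

The initialization alone gives error $1/(1+\gamma)$. Gaps of this kind are usually attributed to conjectured computational hardness. This one is unconditional, and it occurs with identically distributed data and unlimited computation.

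## 5 CONCLUSION

For a single neuron with Gaussian data and disclosure $o(d^2)$, the recursion in Eq. 3 bounds what any protocol can learn by a given deadline. Under the conditions of Theorem 1(b), a delayed update attains it, and extra bandwidth does not help while the disclosure stays $o(d^2)$. Our results do not cover deeper networks, non-Gaussian features, or a number of trips that grows with $d$.

# A APPENDIX

## A.1 NOTATION AND KNOWN RESULTS

We write $Y\approx Y'$ when $\mathbb E\|Y-Y'\|^2=o(d)$. We put $\operatorname{mmse}(\mathcal G)=\mathbb E\|\theta-\mathbb E[\theta\mid\mathcal G]\|^2$, and $W_2$ is the quadratic Wasserstein distance.

A *Gaussian observation of precision $q$* is a vector $q\theta+\sqrt q\,g$, with $g$ standard Gaussian and independent of $\theta$. Observations are called independent if their noises are. If independent observations have total precision $p-1$, then their sum $h$ is a sufficient statistic, and $\theta\mid h\sim N(h/p,I/p)$.

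**(F1)** (Guo et al., 2005.) Let $Z'_s$ be a Gaussian observation of precision $s$ that is independent of $\mathcal G$ given $\theta$. Then $I(\theta;Z'_s\mid\mathcal G)=\frac12\int_0^s\operatorname{mmse}(\mathcal G,Z'_r)\,dr$.

**(F2)** Let $f$ be $\mathcal G$-measurable, and let $g$ be standard Gaussian and independent of $(\theta,\mathcal G,\rho)$. Then $I(\theta;f+\rho+\eta g\mid\mathcal G)\le\mathbb E\|\rho\|^2/(2\eta^2)$. Likewise, after convolution with $N(0,\eta^2I)$, two laws $\nu,\nu'$ have relative entropy at most $W_2(\nu,\nu')^2/(2\eta^2)$. Both facts follow from convexity of relative entropy.

**(F3)** Let $Y,Y'\in\mathbb R^n$ be square integrable, and let $\xi$ be an independent standard Gaussian. The differential entropies of $Y+\sigma\xi$ and $Y'+\sigma\xi$ differ by at most $\sqrt n\,W_2(Y,Y')/\sigma$. This is the HWI inequality (Otto & Villani, 2000), since both Fisher informations are at most $n/\sigma^2$.

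**(F4)** There is a universal constant $c_0$ such that every law $\nu$ on $SO(N)$, $N\ge3$, satisfies $W_2(\nu,\mathrm{Haar})^2\le c_0\,\mathrm{KL}(\nu\,\|\,\mathrm{Haar})/N$ in the Frobenius metric. This follows from the logarithmic Sobolev inequality on $SO(N)$ (Meckes, 2019, Ch. 5) by Otto & Villani (2000).

**(F5)** (Barbier et al., 2019, Theorem 1, in mutual information form.) Consider one dataset as in Assumption 1, but let the coordinates of $\theta$ be i.i.d. and non-constant, with second moment $1$ and finite third moment. Then

$$\frac1dI(\theta;D_j)\to\inf_{u\in[0,1]}\ \sup_{r\ge0}\Big\{I(\theta_1;\sqrt r\,\theta_1+\xi)+\alpha_j\Lambda_j(u)-\frac{ru}2\Big\}.$$

## A.2 ONE SERVER

In this subsection we drop the index $j$, except on $D_j$. Let $h$ be a Gaussian observation of precision $p-1$, independent of $D_j$ given $\theta$. Put

$$m=\mathbb E[\theta\mid D_j,h]=m_j(h,p),\qquad v^{(d)}(p)=\operatorname{mmse}(D_j,h)/d.$$

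We call $p$ *regular* if $v^{(d)}(p)\to v(p)$.

**Lemma A.1.** *The function $v$ is non-increasing and right-continuous, and $\Psi(p)=1/v(p)-p$ is non-negative and non-decreasing. For $p\ge1$ we have $\liminf v^{(d)}(p)\ge v(p)$. For $p>1$, $\limsup v^{(d)}(p)$ is at most the largest minimizer of Eq. 2, which equals $v(p-)$. In particular, every continuity point $p>1$ of $v$ is regular. If $\varphi$ is the identity, every $p\ge1$ is regular and $\Psi(p)=\alpha/(\sigma^2+v(p))$.*

*Proof.* The function $\Lambda$ is continuous by (F3). It is non-decreasing because conditioning reduces entropy.

Condition on $h$ and rotate. The prior becomes $N(a\mathbf 1,I/p)$, where $a=\|h\|/(p\sqrt d)$ tends to $\sqrt{1-1/p}$ in $L^1$. The information $I(\theta;D_j)$ is the entropy of the labels given the features, minus a constant. By (F3), it is therefore $O(d)$-Lipschitz in $a$.

We may thus apply (F5) with the prior $N(\sqrt{1-1/p},1/p)$, whose scalar information is $\frac12\log(1+r/p)$. The supremum over $r$ contributes $\frac12(pu-1-\log(pu))$ for $u\le1/p$, and $0$ otherwise. Since $\Lambda$ is non-decreasing, values $u>1/p$ do not affect the minimum. Adding $I(\theta;h)=\frac d2\log p$ gives

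$$\frac2d\,I(\theta;D_j,h)\to\min_{0<u\le1}\{2\alpha\Lambda(u)+pu-\log u\}-1.$$

By (F1), the left side is concave in $p$ with derivative $v^{(d)}(p)$. The right side is concave, and its right and left derivatives are the smallest and largest minimizers. Convergence of concave functions gives the claims about $v$ and $v^{(d)}$.

Linear estimators give $v^{(d)}(p)\le1/p$ and $1/v^{(d)}(p+s)\ge1/v^{(d)}(p)+s$. This proves the claims about $\Psi$ at regular points, and right-continuity extends them to all points.

For the identity, $\Lambda(u)=\frac12\log(1+u/\sigma^2)$. The minimizer is the unique positive root of $pu+\alpha u/(\sigma^2+u)=1$, so $v$ is continuous. With $X$ the feature matrix, $v^{(d)}(p)=\mathbb E\operatorname{tr}(pI+X^\top X/\sigma^2)^{-1}/d$ is $1$-Lipschitz on $[1,\infty)$. Hence $p=1$ is regular as well. $\square$

**Lemma A.2** (Stability). *Let $p$ be regular, and let $W$ satisfy $I(\theta;W\mid D_j,h)=o(d)$. Put $e=\theta-m$ and $C=\mathbb E[ee^\top\mid D_j,h,W]$. Then:*

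1. *$\operatorname{mmse}(D_j,h,W)=d\,v(p)+o(d)$, and $\mathbb E[\theta\mid D_j,h,W]\approx m$.*
2. *$\mathbb E\operatorname{tr}(C\,\mathbf 1\{C>\lambda_d\})=o(d)$ for every sequence $\lambda_d\to\infty$.*
3. *$\mathbb E|\langle e,f\rangle|=o(d)$ for every function $f$ of $(D_j,h,W)$ with $\mathbb E\|f\|^2=O(d)$.*
4. *$\|e\|^2/d\to v(p)$ in probability.*

*Proof.* Let $Z'_s$ be $s\theta$ plus an independent standard Brownian motion at time $s$. Define

$$a(s)=\operatorname{mmse}(D_j,h,Z'_s),\qquad a_W(s)=\operatorname{mmse}(D_j,h,W,Z'_s)\le a(s).$$

Both are non-increasing. Fix $\eta>0$. By (F1) and the chain rule,

$$\tfrac12\int_0^{2\eta}(a-a_W)\,ds\le I(\theta;W\mid D_j,h)=o(d).$$

Restricting the integral to $[\eta,2\eta]$ gives $a_W(\eta)\ge a(2\eta)-o(d)$. By Lemma A.1,

$$a(0)-a_W(\eta)\le d\,[v(p)-v(p+2\eta)]+o(d).\tag{4}$$

The bracket tends to $0$ with $\eta$. Since $a_W(\eta)\le a_W(0)\le a(0)$, this proves part 1.

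The estimator $m+C(I+\eta C)^{-1}(Z'_\eta-\eta m)$ shows that $a_W(\eta)\le\mathbb E\operatorname{tr}C(I+\eta C)^{-1}$. Also $a(0)=\mathbb E\operatorname{tr}C$. Each eigenvalue $x>1/\eta$ contributes at least $x/2$ to the difference of these traces, so Eq. 4 proves part 2.

Taking $\lambda_d=\sqrt d$ gives $\mathbb E\|C\|_{\rm op}=o(d)$. Part 3 follows from $\mathbb E|\langle e,f\rangle|\le\mathbb E\big[\|C\|_{\rm op}^{1/2}\|f\|\big]$.

For part 4, let $m_s=\mathbb E[\theta\mid D_j,h,Z'_s]$ and

$$F_s=\log\int\exp\big(-\ell(w)+\langle h+Z'_s,w\rangle-(p+s)\|w\|^2/2\big)\,dw.$$

View $F_s$ as a function of the standard Gaussians $\theta$, $\sqrt dX$, the label noises and the noise in $h+Z'_s$. Let $\theta'$ be a posterior sample, and let $\xi'=(y-\varphi(X\theta'))/\sigma$. Differentiating under the integral, the squared gradient of $F_s$ is at most a constant times the posterior mean of

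$$\|\theta'\|^2+\|\xi'\|^2\Big(1+\|X\|_{\rm op}^2+\frac{\|\theta\|^2+\|\theta'\|^2}d\Big).$$

The pair $(\theta',\xi')$ has the law of $(\theta,\xi)$, so this has expectation $O(d)$ by Cauchy–Schwarz. The Gaussian Poincaré inequality gives $\operatorname{Var}F_s=O(d)$.

By Itô's formula,

$$dF_s=\tfrac12\|m_s\|^2ds+\langle m_s,\,dZ'_s-m_s\,ds\rangle.$$

The last term is a martingale whose variance on $[0,\eta]$ is at most $\eta d$. Hence $\int_0^\eta\|m_s\|^2ds$ has variance $O(d)$. For $s\le\eta$ we have $\mathbb E\|m_s-m\|^2\le d\,[v(p)-v(p+\eta)]+o(d)$. Letting $d\to\infty$ and then $\eta\to0$ shows that $\|m\|^2/d$ concentrates at its mean, which tends to $1-v(p)$. Finally, $\|e\|^2=\|\theta\|^2-\|m\|^2-2\langle e,m\rangle$, and part 3 applies to the last term. $\square$

## A.3 IDEAL MESSAGES

We now construct exact Gaussian observations that stay close to the messages of the delayed posterior update. They are used only in the analysis, and they may depend on $\theta$.

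The *state* $\Omega_j$ consists of $D_j$, the private seed of server $j$, and the auxiliary randomness that the construction uses at $j$. The states are independent given $(\theta,Z_0)$.

**Lemma A.3** (Product structure). *Reveal a finite sequence of items. Suppose each is a function of $\theta$, $Z_0$, the state of one server (its author), and some earlier items (its inputs). At every stage, the states are independent given $\theta$, $Z_0$ and the revealed items. The conditional law of $\Omega_i$ depends only on $\theta$, $Z_0$, the items authored by $i$, and their inputs.*

*Proof.* Once its inputs are fixed, a new item is a function of one state. Conditioning a product measure on a function of one coordinate changes only that factor. $\square$

By Lemma A.1 and induction, $q_j(t)$ is non-decreasing in $t$. We will define one increment $G_j(t)$ of precision $q_j(t)-q_j(t-1)$ for each $j$ and $0\le t\le T$. Put

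$$Z_j(t)=\sum_{0\le s\le t}G_j(s),\qquad h_j(t)=Z_0+\sum_{i\ne j}Z_i(t-\tau_{ij}).$$

The *cone* of $(j,t)$ is the set of pairs $(i,s)$ with $0\le s\le t-\tau_{ij}$. By the triangle inequality, it contains the cone of each of its members. Let $\mathcal Z_j(t)$ list $Z_0$ and the increments in this cone. Let $\mathcal Z_j^-(t)$ be the same list without $G_j(t)$.

**Lemma A.4.** *Suppose that $p_j(t)$ is regular for server $j$, for all $j$ and $t\le T$. The increments can be chosen so that:*

1. *$G_j(t)$ is a function of $\theta$, $D_j$, $\mathcal Z^-_j(t)$ and auxiliary randomness at $j$. The joint law of $\theta$, $D$, $Z_0$ and the increments is invariant under a common orthogonal transformation of all vectors in $\mathbb R^d$.*
2. *$Z_0$ and the increments are independent Gaussian observations. Given $\theta$, the state $\Omega_j$ is independent of the list formed by $Z_0$ and the increments of all other servers.*
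3. *$u_j(t)\,(h_j(t)+Z_j(t))\approx m_j(h_j(t),p_j(t))$.*
4. *$I(\theta;\mathcal Z_j(t)\mid D_j,h_j(t))=o(d)$ and $I(\theta;\mathcal Z_j(t)\mid D,Z_0)=o(d)$.*

*Proof.* We construct the increments in order of time, breaking ties by index. At $(j,t)$, write $h=h_j(t)$, $m=m_j(h,p_j(t))$ and $\mathcal Z^-=\mathcal Z^-_j(t)$. Put

$$P=\frac1{u_j(t)},\qquad P_0=p_j(t)+q_j(t-1),\qquad \Delta=P-P_0,\qquad m_0=\frac{h+Z_j(t-1)}{P_0}.$$

Let $e=\theta-m$, $e_0=\theta-m_0$ and $\zeta=P_0e_0-Pe$. Then

$$Pm-P_0m_0=\Delta\theta+\zeta.\tag{5}$$

By part 2 for the earlier increments, $e_0\sim N(0,I/P_0)$ is independent of $\mathcal Z^-$. By part 3 for the earlier increments, each vector of $\mathcal Z^-$ is $\approx$ a function of $D_j$, $Z_0$ and the increments received from other servers. These carry no information on $\theta$ beyond $(D_j,h)$.

Lemma A.2 therefore shows that $\langle e,z\rangle/d\to0$ for each $z$ in $\mathcal Z^-$. It also shows that $\|e\|^2/d$, $\langle e,\theta\rangle/d$ and $\langle e,e_0\rangle/d$ all tend to $1/P$. Consequently, in probability,

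$$\frac{\langle\zeta,z\rangle}d\to0,\qquad\frac{\langle\zeta,\theta\rangle}d\to0,\qquad\frac{\|\zeta\|^2}d\to P_0-2P_0+P=\Delta.$$

The variables $\|\zeta\|^2/d$ are uniformly integrable, since $m$ and $m_0$ are conditional means of $\theta$. If $\Delta=0$, set $G_j(t)=0$. Then $\zeta\approx0$, and part 3 follows from Eq. 5.

Now let $\Delta>0$. Let $\Pi$ project onto the span of $\theta$ and $\mathcal Z^-$, and let $\Pi^\perp=I-\Pi$. The Gram matrix of the nonzero spanning vectors, divided by $d$, has an invertible limit. Hence $\Pi\zeta\approx0$.

Let $\nu$ be the direction of $\Pi^\perp\zeta$, chosen uniformly at random in the range of $\Pi^\perp$ if that vector vanishes. By rotation invariance, given $(\theta,\mathcal Z^-)$, the vector $\nu$ is uniform on the unit sphere of that range. With fresh standard Gaussians $g'$ and $g''$, put

$$\tilde g=\Pi g'+\|\Pi^\perp g'\|\,\nu,\qquad G_j(t)=\Delta\theta+\sqrt\Delta\,\big(\sqrt{1-\eta^2}\,\tilde g+\eta g''\big).$$

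We have $\sqrt\Delta\,\tilde g\approx\zeta$. Choose $\eta\to0$ so slowly that $\mathbb E\|\sqrt\Delta\,\tilde g-\zeta\|^2=o(\eta^2d)$. Part 1 holds by construction.

The noise in $G_j(t)$ is exactly standard Gaussian given $(\theta,\mathcal Z^-)$. By Lemma A.3, it stays so when we also condition on all earlier increments and on all other servers' states. This proves part 2.

By Eq. 5 and $1-\sqrt{1-\eta^2}\le\eta^2$,

$$G_j(t)=\sqrt{1-\eta^2}\,(Pm-P_0m_0)+\rho+\eta\sqrt\Delta\,g'',\qquad\mathbb E\|\rho\|^2=o(\eta^2d).\tag{6}$$

Since $h+Z_j(t)=P_0m_0+G_j(t)$, this proves part 3.

The first term in Eq. 6 is a function of $(D_j,\mathcal Z^-)$. Applying (F2) to each increment in turn gives the second bound in part 4. For the first bound, condition on $D_j$, $Z_0$ and the increments of other servers in the cone. Then apply (F2) to each of the increments of server $j$. This is allowed because, by part 2, each $g''$ is also independent of the increments that $j$ receives later. Sufficiency of $h_j(t)$ completes the proof. $\square$

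## A.4 PROOF OF THE LOWER BOUND

Assume for now that all $p_j(t)$ are regular. Run an arbitrary protocol with $B=o(d^2)$ on the same data as the ideal messages. We condition on its shared seed throughout, without writing it.

Let $V_j(t)$ list the protocol's messages in the cone of $(j,t)$. These are the messages that $j$ has sent or received by time $t$. Let $V_j^-(t)$ omit $M_j(t)$. Define

$$b_j(t)=I(\theta;V_j(t)\mid\mathcal Z_j(t)),\qquad c_j(t)=I(\theta;V_j(t)\mid\mathcal Z_j(t),D_j),$$

with $b_j(t)=0$ for $t<0$. These measure what the protocol adds to the ideal messages, for an observer without and with the local data.

**Lemma A.5.** *We have $c_j(t)\le\sum_{i\ne j}b_i(t-\tau_{ij})$. Moreover, the private seed of $j$ is independent of $\theta$ given $(D_j,\mathcal Z_j(t),V_j(t))$.*

*Proof.* Put $t_i=t-\tau_{ij}$. Apply Lemma A.3, revealing first the increments in the cone and then the protocol's messages in the cone, each in order of time. Expand $c_j(t)$ by the chain rule in this order.

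The private seed of $j$ enters its factor only through the messages that $j$ has sent. Given $D_j$ and the revealed items, its law therefore does not depend on $\theta$. This proves the second claim, and shows that the messages of $j$ contribute zero to $c_j(t)$.

Consider $M_i(s)$ with $i\ne j$, and let $E$ list the protocol's messages revealed before it. By Lemma A.3, its law given $(\theta,E,\mathcal Z_j(t),D_j)$ depends only on $(\theta,V^-_i(s),\mathcal Z_i(t_i))$. Therefore

$$\begin{aligned}I(\theta;M_i(s)\mid E,\mathcal Z_j(t),D_j)&\le I\big(\theta,E,\mathcal Z_j(t),D_j;\,M_i(s)\mid V_i^-(s),\mathcal Z_i(t_i)\big)\\&=I\big(\theta;M_i(s)\mid V_i^-(s),\mathcal Z_i(t_i)\big).\end{aligned}$$

By the chain rule, the sum of the last expression over $s\le t_i$ is at most $b_i(t_i)$. $\square$

The next lemma is the central step.

**Lemma A.6.** *If $c_j(t)=o(d)$, then $b_j(t)=o(d)$.*

*Proof.* Write $\mathcal Z,V,h,c,u$ for the objects at $(j,t)$, and let $m=m_j(h,p_j(t))$. By Lemma A.4, $\theta\mid\mathcal Z\sim N(\mu,uI)$, where $\mu=u\,(h+Z_j(t))\approx m$. Also $I(\theta;\mathcal Z,V\mid D_j,h)=o(d)$. So Lemma A.2 applies with $W=(\mathcal Z,V)$. Let $C$ be the matrix in that lemma.

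*Step 1: a random rotation stays hidden.* Let $S$ be the span of $\mathcal Z$. It has dimension $O(1)$ and contains $\mu$. Given $\mathcal Z$, draw $U$ from the Haar measure on the rotations that fix $S$ pointwise, independently of everything else. Let $D'=U^{-1}D_j$ be the dataset with rotated features.

The law of $(\theta,D_j)$ given $\mathcal Z$ is invariant under these rotations. Hence $U$ is independent of $(U^{-1}\theta,D')$ given $\mathcal Z$.

Draw $d$ replicas $\theta^1,\dots,\theta^d$ from the law of $\theta$ given $(D_j,\mathcal Z,V)$, conditionally independently of each other and of $U$. Put

$$\mathcal O=(\mathcal Z,\ D',\ V,\ U^{-1}\theta^1,\dots,U^{-1}\theta^d).$$

We bound $I(U;\mathcal O\mid\mathcal Z)$ by the chain rule. The dataset $D'$ contributes zero. The messages contribute

$$I(U;V\mid D',\mathcal Z)\le I(D_j;V\mid\mathcal Z)\le I(D,\mathcal Z;V\mid Z_0)=I(D;V\mid Z_0)\le B.$$

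The rotated replicas are independent given $(U,D',V,\mathcal Z)$. So each contributes at most

$$I(U;U^{-1}\theta\mid D',V,\mathcal Z)\le I(U,V;U^{-1}\theta\mid D',\mathcal Z)=I(V;\theta\mid D_j,\mathcal Z)=c.$$

In total, $I(U;\mathcal O\mid\mathcal Z)\le B+dc=o(d^2)$. Apply (F4) conditionally on $\mathcal O$. We obtain a rotation $\tilde U$ that is Haar distributed on the same group given $\mathcal O$, with $\mathbb E\|U-\tilde U\|_F^2=o(d)$.

*Step 2: exchanging the rotations barely moves a replica.* Let $Q=\tilde UU^{-1}$ and $A=(I-Q)^\top(I-Q)$. Then $0\preceq A\preceq4I$, $A\mu=0$ and $\mathbb E\operatorname{tr}A=o(d)$. Put $\hat C=\frac1d\sum_l(\theta^l-m)(\theta^l-m)^\top$. For any $\lambda>0$,

$$\frac1d\sum_l\|\theta^l-Q\theta^l\|^2\le2\operatorname{tr}(A\hat C)+8\|m-\mu\|^2,$$

$$\operatorname{tr}(A\hat C)\le\lambda\operatorname{tr}A+4\operatorname{tr}(C\,\mathbf 1\{C>\lambda\})+\|A\|_F\|\hat C-C\|_F.$$

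Here $\mathbb E\|A\|_F^2\le4\,\mathbb E\operatorname{tr}A=o(d)$, and $\mathbb E\|\hat C-C\|_F^2\le\mathbb E\|\theta-m\|^4/d=O(d)$. Let $\lambda\to\infty$ slowly and use Lemma A.2(2). Every term then has expectation $o(d)$. So $\theta^l\approx Q\theta^l$ for some deterministic index $l=l(d)$.

*Step 3: the posterior is close to an isotropic Gaussian.* Let $\Pi$ project onto $S$. Since $Q\theta^l=\tilde U(U^{-1}\theta^l)$, we have

$$Q\theta^l=\Pi\theta^l+\|\Pi^\perp\theta^l\|\,\nu,$$

where, given $\mathcal O$, the vector $\nu$ is uniform on the unit sphere of $S^\perp$. With a fresh standard Gaussian $g'$, put

$$\theta^*=\mu+\sqrt u\,(\Pi g'+\|\Pi^\perp g'\|\,\nu).$$

Given $(\mathcal Z,V)$, it has law $N(\mu,uI)$. Given $\mathcal Z$ alone, $\theta^l$ has this law too. Since $\dim S=O(1)$ and a chi variable has variance at most $1$, we get $\mathbb E\|Q\theta^l-\theta^*\|^2=O(1)$. Together with Step 2, this gives

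$$\mathbb E\,W_2^2\big(\mathrm{Law}(\theta\mid\mathcal Z,V),\ \mathrm{Law}(\theta\mid\mathcal Z)\big)=o(d).\tag{7}$$

*Step 4: from distance back to information.* Fix $\eta>0$, and let $\theta_\eta=\theta+\eta g$ with $g$ a fresh standard Gaussian. By Eq. 7 and (F2), $I(\theta_\eta;V\mid\mathcal Z)=o(d)$. The list $V$ is generated from $(D,Z_0)$ and independent seeds, so

$$\begin{aligned}b_j(t)&\le I(\theta_\eta;V\mid\mathcal Z)+I(g;V\mid\theta_\eta,\mathcal Z)\\&\le o(d)+I(g;\theta_\eta,\mathcal Z,D)\\&\le o(d)+I(g;\theta_\eta,Z_0,D)+I(\theta;\mathcal Z\mid D,Z_0).\end{aligned}$$

The last term is $o(d)$ by Lemma A.4(4). For the middle term, compare the law of $(\theta_\eta,Z_0,D)$ given $g$ with the law of $(\theta,Z_0,D)$. The prior, the initialization and the labels each differ by a Gaussian shift. Hence

$$I(g;\theta_\eta,Z_0,D)\le\frac{\eta^2d}2\Big(1+\gamma+\sum_i\frac{n_i\operatorname{Lip}(\varphi_i)^2}{d\,\sigma_i^2}\Big).$$

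Thus $\limsup b_j(t)/d=O(\eta^2)$ for every $\eta>0$. $\square$

*Proof of Theorem 1(a).* Since $\tau_{ij}\ge1$ for $i\ne j$, Lemmas A.5 and A.6 give $c_j(t)=o(d)$ and $b_j(t)=o(d)$ by induction on $t$. By Lemma A.4(4), Lemma A.2(1) then applies with $W=(\mathcal Z_j(T),V_j(T))$. It gives

$$\operatorname{mmse}(D_j,\mathcal Z_j(T),V_j(T))=d\,u_j(T)+o(d).$$

The output $w_j(T)$ is a function of these variables and of the private seed, which adds no information by Lemma A.5. This proves the bound when all $p_j(t)$ are regular.

In general, Lemma A.1 and induction show that each $p_j(t)$ is strictly increasing and right-continuous in $\gamma$. Call a strength *good* if it is positive and every $p_j(t)$ with $t\le T$ is a continuity point of $v_j$. All but countably many positive strengths are good, and at a good strength all $p_j(t)$ are regular.

A protocol for $\gamma$ can be run at any good $\gamma'>\gamma$, by rescaling the initialization and adding shared noise. This preserves its error and does not increase its disclosure. Apply the bound at $\gamma'$, let $\gamma'\downarrow\gamma$, and use right-continuity. $\square$

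## A.5 PROOF OF THE UPPER BOUND

For nonlinear activations, the posterior mean may be sensitive to small errors in its input. The following lemma removes this difficulty.

**Lemma A.7.** *In the setting of Sec. A.2, let $p>1$ be a continuity point of $v$, and let $\hat h\approx h$. Choose $\eta=\eta_d>0$ with $\eta\to0$ and $\mathbb E\|\hat h-h\|^2\le\eta^6d$. Let $Z'$ be a Gaussian observation of precision $\eta$, independent of $(D_j,h,\hat h)$ given $\theta$. Let $\hat h'=\hat h+\eta^2g'$, with $g'$ a fresh standard Gaussian. Then $\hat w=\mathbb E[\theta\mid D_j,\hat h',Z']$ satisfies $\hat w\approx m$.*

*Proof.* Let $h'=h+\eta g''$, with $g''$ another fresh standard Gaussian. By (F2), $I(\theta;h'\mid D_j,\hat h')=O(\eta^2d)$. By (F1) and the chain rule,

$$\frac\eta2\,\mathbb E\|\theta-\hat w\|^2\le I(\theta;Z'\mid D_j,\hat h')\le O(\eta^2d)+\frac\eta2\operatorname{mmse}(D_j,h').$$

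Up to scaling, $h'$ is a Gaussian observation whose precision tends to $p-1$. Continuity at $p$ and Lemma A.1 give $\mathbb E\|\theta-\hat w\|^2\le d\,v(p)+o(d)$.

Now take $W=(\hat h',Z')$. By (F1) and (F2), $I(\theta;W\mid D_j,h)=o(d)$. By Lemma A.2(1), the mean $m_W=\mathbb E[\theta\mid D_j,h,W]$ satisfies $m_W\approx m$ and has squared error $d\,v(p)+o(d)$. Since $\hat w$ is a function of $(D_j,W)$,

$$\mathbb E\|\hat w-m_W\|^2=\mathbb E\|\theta-\hat w\|^2-\mathbb E\|\theta-m_W\|^2=o(d).\qquad\square$$

*Proof of Theorem 1(b).* We quantize to the nearest point of a net of the ball of radius $2^{b_d/2}\sqrt d$, and send vectors outside the ball to zero. With $b_d\,d$ bits, the net can have mesh $O(2^{-b_d/2}\sqrt d)$. The mean squared error is $o(d)$ for any vector that is $\approx$ a Gaussian observation of fixed precision.

In the linear case, all $p_j(t)$ are regular. We show by induction that $Y_j(t)\approx Z_j(t)$. The induction hypothesis gives $\hat h\approx h_j(t)$. The map $m_j(\cdot,p)$ is $1$-Lipschitz, so

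$$w_j(t)\approx m_j(h_j(t),p_j(t)).\tag{8}$$

Lemma A.4(3) then gives $Y_j(t)\approx Z_j(t)$. By Eq. 8 and regularity, the error tends to $u_j(T)$.

For general activations, choose a good $\gamma'\in(0,\gamma)$. Using the shared seed, split $Z_0$ into independent Gaussian observations. One has precision $\gamma'$, and there is one spare of positive precision for each pair $(j,t)$. Run the algorithm, and construct the ideal messages, from the first observation with parameter $\gamma'$.

Replace step 2 by the estimator $\hat w$ of Lemma A.7. Obtain its $Z'$ by degrading the spare reserved for $(j,t)$, which has not been used before. The lemma gives Eq. 8, and the same induction shows that the error tends to the value of $u_j(T)$ at $\gamma'$. Finally, let $\gamma'\uparrow\gamma$ slowly with $d$, and use continuity at $\gamma$. $\square$

## A.6 PROOFS OF THE COROLLARIES

*Proof of Corollary 2.* By Lemma A.1, $q_i(t)=\alpha_i/(\sigma_i^2+u_i(t))$ for $t\ge0$. Substituting into Eq. 3 gives the first claim. In the symmetric case it reads

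$$\frac1{u_r}=1+\gamma+\frac\alpha{\sigma^2+u_r}+\frac{(J-1)\alpha}{\sigma^2+u_{r-1}},\qquad u_{-1}=\infty.$$

This defines $u_r$ as a smooth, strictly increasing function of $u_{r-1}$. Its unique fixed point solves $(1+\gamma)u+J\alpha u/(\sigma^2+u)=1$. By Lemma A.1, applied to one server holding all the data, this fixed point is $u_\infty$. Hence $u_r$ decreases strictly to $u_\infty$.

Implicit differentiation at $u_\infty$ gives the stated ratio. It is less than $1$ because $J\beta<J\alpha u_\infty/(\sigma^2+u_\infty)<1$. $\square$

*Proof of Corollary 3.* Take $J=\lceil\omega\rceil$ with $\omega$ large, and put $p_0=1+\gamma$. The constants below may depend on $\gamma$ and $\varepsilon$. The Gaussian capacity bound gives $2\Lambda(u)\le\min\{\log2,\ \omega^2u\}$.

Let $\Lambda_*>0$ be the information between a uniform phase $\Theta$ and $\cos\Theta+\xi$. By its Fourier series, a normal variable of variance $\omega^2u\ge1$, reduced modulo $2\pi$, is within $2e^{-\omega^2u/2}$ of uniform in total variation. By (F3), for such $u$,

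$$|\Lambda(u)-\Lambda_*|=O(e^{-\omega^2u/4}).\tag{9}$$

*Separate servers.* Let $p\in[p_0,p_0+1]$ and $x=p\,v(p)\le1$. Comparing the values of Eq. 2 at $v(p)$ and at $1/p$ gives

$$x-1-\log x\le2\Lambda(1/p)-2\Lambda(v(p)).$$

The right side is at most $\log2$, so $x\ge1/(2e)$. Thus $v(p)$ is bounded away from zero, and Eq. 9 makes the right side $O(e^{-c\omega^2})$ for some $c>0$. Since $x-1-\log x\ge(1-x)^2/2$, we obtain

$$\Psi(p)=p(1-x)/x=O(e^{-c\omega^2/2})$$

uniformly on the interval. For large $\omega$ this gives $J\Psi(p)\le\varepsilon$. By induction, $p_j(t)\le p_0+\varepsilon$ and $1/u_j(t)\le p_0+\varepsilon$ for all $j$ and $t$. So $u_j(T)\ge1/p_0-\varepsilon$, and Theorem 1(a) gives the lower bound.

*Pooled data.* Now $\alpha=J$ and $p=p_0$. At $u=\omega^{-3}$, the value of Eq. 2 is $O(\log\omega)$. For $u\ge\varepsilon$ and large $\omega$, Eq. 9 shows that it is at least $\omega\Lambda_*$. Hence all minimizers are below $\varepsilon$. Since $p_0>1$, Lemma A.1 bounds the limiting error by $\varepsilon$. $\square$
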